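# Point Identification in Binary Choice Panels with Heterogeneous Autoregressive Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the coefficients of a fixed-effects binary choice model can be point identified when covariates respond to past outcomes, the response differs arbitrarily across units, and the error distribution is unspecified. We assume that the $K$ covariates follow a first-order vector autoregression with a nonsingular coefficient matrix. The matrix and the innovation density may depend freely on the unit and on its last outcome. Errors are serially independent given the fixed effect, transition densities are smooth, positive and time invariant, and the slope vector is nonzero. With a number of periods linear in $K$, the slopes and the state dependence coefficient are identified up to a common nonzero factor. In logit and probit models they are identified exactly. In the static model, under a rank condition, identification up to a factor extends to nonparametric autoregressions with feedback from both outcomes and shocks. The results rely on derivatives of the observed density, and the sufficient panel lengths are large.

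**Keywords:** nonlinear panel models, sequential exogeneity, feedback, fixed effects, point identification.

## 1. Introduction

Feedback from past outcomes to current covariates is a long-standing obstacle in nonlinear panel models (Arellano and Honoré, 2001). Under strict exogeneity, Manski (1987) identifies binary choice coefficients up to scale without specifying the distribution of the errors or the fixed effects. Under unrestricted feedback, even the logit coefficient on a binary covariate generally fails to be identified, however long the panel (Bonhomme, Dano, and Graham, 2023).

Botosaru, Loh, and Muris (2024), henceforth BLM, characterize the identified set of Manski's model under sequential exogeneity. They observe that the fixed effect makes the set of model probabilities convex, although the restriction on each unit is nonlinear. A parameter value can therefore be refuted by a linear functional of the observed distribution, if it can be refuted at all. This leaves open whether such functionals can refute every false value while the feedback remains heterogeneous.

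We show that they can when the covariates follow an autoregression. The leading example is

$$
\begin{aligned}
Y_t&=1\{X_t'\beta+\rho Y_{t-1}+\eta+V_t\ge 0\},\\
X_t&=\nu+RX_{t-1}+\xi Y_{t-1}+U_t .
\end{aligned}
\tag{1}
$$

Only $\theta=(\beta,\rho)$ is common to all units. The intercepts $\eta$ and $\nu$, the nonsingular matrix $R$, the feedback coefficient $\xi$, and the distributions of $V_t$ and $U_t$ are all part of the fixed effect. They may depend in any way on each other and on the initial condition. The shocks are independent over time and of each other given the fixed effect, with smooth positive densities. Neither stationarity nor stability is imposed.

Our main result, Theorem 1, does not use the index structure. It shows that the feedback can be removed exactly from the third and higher derivatives of a unit's log choice probability. Weighted moments of these derivatives are identified from a number of periods linear in $K=\dim X_t$. For $\beta\ne0$, this identifies $\theta$ up to a nonzero factor when the error distribution is unspecified (Theorem 2). It identifies $\theta$ exactly in logit and probit models (Theorem 3). These conclusions hold for every distribution of the heterogeneity that meets our regularity condition. They need no special regressor and no completeness or genericity condition.

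Theorem 4 treats the static model with an unknown nonlinear autoregression for each unit, and lets covariates respond to past shocks as well. Under a rank condition, it identifies $\beta$ up to a nonzero factor. The factor is positive when feedback runs through outcomes only.

The results have limits. Time effects are excluded. Identification rests on thin sets, in the sense of Khan and Tamer (2010), and we do not study estimation. The sufficient panel lengths are large: $48K+82$ in Theorem 2 and $12K+14$ in Theorem 4. Theorem 2 does not determine the common sign of the coefficients, and we do not identify the average structural function.

### 1.1. Related literature

BLM and Botosaru, Loh, and Muris (2026) obtain sharp identified sets under the sequential exogeneity assumption of Chernozhukov et al. (2013), for finitely supported covariates. Gao and Wang (2024) give bounds under a weaker stationarity condition. For parametric errors, Bonhomme, Dano, and Graham (2026) characterize the moment conditions that are valid under unrestricted feedback. Bonhomme (2026) surveys the area.

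Existing point identification results for binary choice impose other restrictions. Honoré and Kyriazidou (2000) allow a lagged outcome, with all other covariates strictly exogenous. Honoré and Lewbel (2002) need a regressor that is conditionally independent of the fixed effect. Arellano and Carrasco (2003) restrict the distribution of the composite error. Pigini and Bartolucci (2022) and Shin (2026) combine logistic errors with restrictions under which a conditional likelihood is informative. Botosaru and Liu (2026) take the feedback to be homogeneous. Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify heterogeneous Markov models with finitely many types or a scalar latent variable, under rank or injectivity conditions. We know of no earlier point identification result for this model that combines unspecified errors with infinite-dimensional heterogeneity in the feedback and uses no special regressor.

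Several of our tools have precedents. Splitting a path at its returns to a reference state appears in Diaconis and Freedman (1980) and Kasahara and Shimotsu (2009). Hoderlein and White (2012) take derivatives at repeated covariate values. Differentiating a log density to remove unknown functions of linear forms underlies the Darmois–Skitovich theorem and the argument of Hoyer et al. (2009). The step added here is to eliminate the unit-specific directions of differentiation in a way that survives averaging over units.

**Organization.** Section 2 states the main result. Sections 3 and 4 apply it without and with parametric errors. Section 5 treats nonlinear dynamics. Appendix A contains additional remarks, and Appendix B contains the remaining proofs.

**Notation.** A state is $z=(x,y)\in\mathcal Z=\mathbb R^K\times\{0,1\}$. We write $Z_t=(X_t,Y_t)$ and $Z^t=(Z_1,\dots,Z_t)$. The $j$th coordinate vector is $e_j$. Derivatives act on covariates only: $\partial_j$ is the $j$th partial derivative, and $\partial^\gamma$ is the derivative with multi-index $\gamma$. The logistic and standard normal distribution functions are $\Lambda$ and $\Phi$.

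## 2. Main result

The researcher observes the distribution $\mu^*$ of $Z^T$. The fixed effect $\alpha$ takes values in an arbitrary standard Borel space, and all functions indexed by $\alpha$ are jointly measurable. The joint distribution of $(\alpha,Z_1)$ is unrestricted, apart from Assumption 2.2.

**Assumption 2.1.** For $t\ge2$, the distribution of $Z_t$ given $(\alpha,Z^{t-1})$ has a density $p_\alpha(Z_{t-1},\cdot)$ with respect to the product of Lebesgue and counting measure. The function $p_\alpha$ does not depend on $t$.

**Assumption 2.2.** Each $p_\alpha$ is strictly positive and infinitely differentiable. For every compact $C\subset\mathcal Z$ and every $\gamma$, including $\gamma=0$, the random variables

$$
\sup_{z,\tilde z\in C}|\partial^\gamma p_\alpha(z,\tilde z)|
\qquad\text{and}\qquad
\sup_{\tilde z\in C}|\partial^\gamma_{\tilde x}\, p_\alpha(Z_1,\tilde z)|
$$

have finite moments of all orders.

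**Assumption 2.3.** There are nonsingular matrices $R_{\alpha,0},R_{\alpha,1}$, densities $g_\alpha(\cdot\mid y)$ on $\mathbb R^K$, and choice probabilities $f_\alpha$ such that

$$
p_\alpha\big((x,y),(\tilde x,\tilde y)\big)
=g_\alpha(\tilde x-R_{\alpha,y}x\mid y)\,
f_\alpha(\tilde x,y)^{\tilde y}\,\big(1-f_\alpha(\tilde x,y)\big)^{1-\tilde y}.
\tag{2}
$$

Thus $X_t=R_{\alpha,Y_{t-1}}X_{t-1}+\varepsilon_t$. The last outcome may change both the autoregressive matrix and the whole distribution of the innovation $\varepsilon_t$. The function $f_\alpha(x,y)$ is the probability of choosing 1 at covariate value $x$ and lagged outcome $y$.

Assumption 2.2 permits differentiation under the expectation. It holds in (1), for example, if $V_t$ is standard logistic or normal, $R$ is bounded, and $U_t$ is Gaussian with covariance eigenvalues bounded away from zero. The distribution of $(\eta,\nu,\xi,Z_1)$ is then arbitrary.

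A *structure* consists of a distribution of $(\alpha,Z_1)$ and a family $p_\alpha$ that satisfy the maintained assumptions. A quantity is *identified* if it takes the same value in all structures that generate $\mu^*$.

Fix a coordinate $j$, an integer $J\ge3$, and states $z^1,\dots,z^M$. Define the random vector

$$
\tau_\alpha=\Big(\partial^\gamma\partial_j^2\log f_\alpha(z^i):\ 1\le|\gamma|\le J-2,\ 1\le i\le M\Big).
\tag{3}
$$

It depends on the outcome equation only.

**Theorem 1 (Main result).** *Let Assumptions 2.1–2.3 hold, let $d\ge2$ be even, and let*

$$
T\ge 4d\,(6K+4+MJ)+2 .
$$

*One can attach to each structure generating $\mu^*$ a weight $W=W(\alpha,Z_1)\ge0$, with $0<\mathrm E[W]<\infty$, such that*

$$
\mathrm E\big[W\,\Pi(\tau_\alpha)\big]
\tag{4}
$$

*is identified for every polynomial $\Pi$ of degree at most $d$. Each such moment is a finite linear combination of derivatives of the observed density at one path. The event $\{W>0\}$ does not depend on $d$, $J$, or $z^1,\dots,z^M$.*

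*Proof.* See Appendix B. ∎

Since $W$ is nonnegative, taking $\Pi$ to be a square turns a statement about an average into a statement about individual units.

### Intuition

Fix a unit, suppress its outcomes, and consider three consecutive covariate values $(w,x,u)$. The middle value enters the log likelihood through

$$
\log g(x-Rw)+\log f(x)+\log g(u-Rx).
$$

Differentiating in $x_j$ discards all other terms. Differentiating again in the direction $(R^{-1}e_j,e_j,Re_j)$ holds both innovations fixed and leaves $\partial_j^2\log f(x)$.

The researcher cannot take this derivative, because the direction differs across units. However, the direction enters linearly and is the same at every $(w,x,u)$. Stacking several triples, we can eliminate it with a determinant. This determines $\partial_j^2\log f$ up to a unit-specific constant, so (3) starts with third derivatives.

After clearing denominators, the determinant is a sum of products of derivatives of likelihood factors. By the Markov property, each product is a derivative of the likelihood of one longer history. The determinant is therefore linear in the unit's distribution, and its population mean can be computed from $\mu^*$.

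## 3. Models without parametric restrictions

Consider the outcome equation in (1). Let the distribution of $V_t$ given $(\alpha,Z^{t-1},X_t)$ depend on $\alpha$ only, and let $F_\alpha$ be the conditional distribution function of $-\eta-V_t$.

**Assumption 3.1.** $f_\alpha(x,y)=F_\alpha(x'\beta+\rho y)$, where each $F_\alpha$ is strictly increasing and otherwise unknown.

When $\rho=0$, this is a sequentially exogenous model of the kind in Section 5.2 of BLM, with continuous covariates, serially independent errors, and feedback of the form (2). The *identified set* consists of the values of $\theta$ that belong to some structure generating $\mu^*$.

**Theorem 2.** *Let Assumptions 2.1–2.3 and 3.1 hold, with $\beta\neq0$ and $T\ge48K+82$. Every element of the identified set is a nonzero multiple of $(\beta,\rho)$. Under the normalization $\beta_1=1$, the identified set is a singleton.*

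*Proof.* Choose $j$ with $\beta_j\ne0$ and put $h_\alpha=\log F_\alpha$. Let a second structure, with coefficients $(b,\tilde\rho)$, generate $\mu^*$. Take any $\delta\in\mathbb R^K$ and $y\in\{0,1\}$ with $\delta'b=\tilde\rho y$. We claim that $\delta'\beta=\rho y$.

For $x\in\mathbb R^K$, apply Theorem 1 with $d=2$, $J=3$, the states $(x,y)$ and $(x+\delta,0)$, and

$$
\Pi(\tau_\alpha)=\big(\partial_j^3\log f_\alpha(x,y)-\partial_j^3\log f_\alpha(x+\delta,0)\big)^2 .
$$

This polynomial vanishes in the second structure. Hence (4) is zero in the true one. The event $\{W>0\}$ has positive probability and does not depend on $x$. Almost surely on this event,

$$
h_\alpha'''(x'\beta+\rho y)=h_\alpha'''(x'\beta+\delta'\beta)
$$

for all rational $x$, and so for all $x$ by continuity.

It follows that $s\mapsto h_\alpha(s+\rho y)-h_\alpha(s+\delta'\beta)$ is a polynomial. Since $h_\alpha$ is increasing and bounded above, this polynomial tends to zero as $s\to\infty$. It is therefore identically zero, and strict monotonicity gives the claim.

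With $y=0$, the claim says that $b^\perp\subseteq\beta^\perp$. Thus $b=c\beta$ for some $c\ne0$. With $y=1$, it gives $\tilde\rho=c\rho$. ∎

The slope ratios also have an explicit form. Write $\tau_{(i)}=\partial_i\partial_j^2\log f_\alpha(x,1)=\beta_i\beta_j^2h_\alpha'''(x'\beta+\rho)$. Then

$$
\frac{\beta_i}{\beta_j}=\frac{\mathrm E[W\tau_{(i)}\tau_{(j)}]}{\mathrm E[W\tau_{(j)}^2]} .
\tag{5}
$$

The denominator is positive for some $x$, because a strictly increasing function that is bounded above cannot be a polynomial. Formula (5) uses the density near a single path, so it is not identification at infinity.

## 4. Models with parametric restrictions

With logistic or normal errors, the derivatives in (3) satisfy polynomial identities that reveal the scale of $\beta$. The feedback remains as general as in (2).

**Theorem 3.** *Let Assumptions 2.1–2.3 hold, and suppose the model specifies $f_\alpha(x,y)=H(x'\beta+\rho y+\eta_\alpha)$ with $H$ known. Let $\beta\ne0$. Then $(\beta,\rho)$ is point identified, including its sign and scale, in each of the following cases:*

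*(i) $H=\Lambda$ and $T\ge96K+147$;*

*(ii) $H=\Phi$ and $T\ge144K+242$.*

*Proof.* See Appendix B. ∎

The theorem covers a single continuous predetermined covariate. Its probit case does not conflict with Chamberlain (2010) or with the probit bounds in BLM, which concern two periods or discrete covariates.

## 5. Nonlinear dynamics and feedback from shocks

Theorems 1–3 use the linearity of the autoregression. In the static model, a rank condition can replace linearity.

**Assumption 5.1.** The transition density is

$$
p_\alpha\big((x,y),(\tilde x,\tilde y)\big)
=g_\alpha\big(\tilde x-m_\alpha(x)\mid y,x'\beta\big)\,
F_\alpha(\tilde x'\beta)^{\tilde y}\,\big(1-F_\alpha(\tilde x'\beta)\big)^{1-\tilde y}.
$$

The regression function $m_\alpha$, the conditional density $g_\alpha$, and the distribution function $F_\alpha$ are unknown and continuously differentiable, and $F_\alpha'>0$.

The innovation may now depend on the lagged index. This accommodates a response to the shock $V_{t-1}$, whose distribution given $(\alpha,Z^{t-1})$ depends only on $(\alpha,Y_{t-1},X_{t-1}'\beta)$. Define

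$$
L_\alpha(s,\varepsilon)=\log\frac{F_\alpha(s)\,g_\alpha(\varepsilon\mid1,s)}{(1-F_\alpha(s))\,g_\alpha(\varepsilon\mid0,s)} .
$$

This is the log odds of the current outcome given the index and the next innovation.

**Assumption 5.2.** There is an $x$ such that, almost surely, the function $\partial_sL_\alpha(x'\beta,\cdot)$ is not a linear combination of the functions $\partial_{\varepsilon_i}L_\alpha(x'\beta,\cdot)$, $i=1,\dots,K$.

**Theorem 4.** *Maintain Assumptions 2.1, 2.2, and 5.1, and let $T\ge12K+14$. Suppose that the true structure has $\beta\ne0$ and satisfies Assumption 5.2.*

*(i) Every element of the identified set is a nonzero multiple of $\beta$.*

*(ii) If the model also requires that $g_\alpha(\cdot\mid y,s)$ not depend on $s$, the multiple is positive. If in addition the model specifies $F_\alpha(s)=\Lambda(s+\eta_\alpha)$, then $\beta$ is point identified.*

*Proof.* See Appendix B. ∎

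Assumption 5.2 is not imposed on competing structures. It holds if $L_\alpha(x'\beta,\cdot)$ almost surely has a critical point at which $\partial_sL_\alpha\ne0$.

In case (ii), a unit violates the condition exactly when $\log[g_\alpha(\cdot\mid1)/g_\alpha(\cdot\mid0)]$ has a constant nonzero derivative in some direction. The assumption therefore holds when this log ratio is bounded for each unit, as it is when the outcome shifts the location of a Student $t$ innovation. It fails for a nonzero Gaussian location shift. Theorems 2 and 3 cover that case when the autoregression is linear and nonsingular.

## Appendix A. Additional remarks

**Remark A.1 (Time invariance alone).** For continuous covariates, time-invariant Markov feedback has no empirical content without further restrictions. To see this, take any feedback process with conditional densities. Given $(\alpha,Z_1)$, draw in advance, recursively, the covariate value that would follow each of the finitely many outcome histories. Add these values and $X_1$ to $\alpha$.

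The values are almost surely distinct, so the current covariate reveals the history. Then $X_t$ is a time-invariant function of $(\alpha,X_{t-1},Y_{t-1})$, and the distribution of the data is unchanged. Our assumptions exclude this construction.

**Remark A.2 (Closure).** BLM define the identified set through the total variation closure of the set $\mathcal M_\theta$ of model probabilities. Our theorems concern $\mathcal M_\theta$ itself. Theorem 2 extends to the closure under two further conditions:

1. The model fixes numerical bounds on the moments in Assumption 2.2.
2. The rank $k$ in the proof of Theorem 1 takes its largest possible value, $3K+2$.

By the first condition, the model densities and their derivatives are uniformly bounded on compact sets. Convergence in total variation then implies convergence of derivatives, by the Arzelà–Ascoli theorem. By the second, equation (8) below holds in every structure, whether or not it generates $\mu^*$. The zero moments used in Theorem 2 therefore hold throughout $\mathcal M_\theta$ and pass to its closure.

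## Appendix B. Proofs

We first state two lemmas. The subscript $\alpha$ is often suppressed.

Let $o=(0,1)\in\mathcal Z$. A *loop* of length $n$ is a list $\omega=(z_1,\dots,z_{n-1})$ of states, with likelihood

$$
B(\omega)=p(o,z_1)\,p(z_1,z_2)\cdots p(z_{n-1},o)>0 .
$$

We regard $B$ as a function of the covariates in $\omega$. The *order* of a product of derivatives of $\log B$ is the sum of the orders of its factors. Put $I=p(Z_1,o)>0$.

**Lemma 1.** *Let Assumptions 2.1 and 2.2 hold, and let $\omega_1,\dots,\omega_l$ be loops of length $n$. Let $P$ be a polynomial, with nonrandom coefficients, in derivatives of positive order of $\log B$ at these loops. Suppose each monomial has order at most $n_i$ at $\omega_i$. If $T\ge n\sum_in_i+2$, then*

$$
\mathrm E\Big[I\prod_{i}B(\omega_i)^{n_i}\,P\Big]
$$

*exists and is a finite linear combination of derivatives of the observed density at one path. The path and the coefficients do not depend on the structure. With one more period, the same holds when the integrand is multiplied by $p(o,z)$, for any fixed $z$.*

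*Proof.* The vector $(Z_2,\dots,Z_t)$ has density

$$
\mathrm E\Big[p(Z_1,z_2)\prod_{i=3}^tp(z_{i-1},z_i)\Big].
$$

By Assumption 2.2 and Hölder's inequality, this function is smooth and may be differentiated under the expectation. It is the unique continuous version of the density, so $\mu^*$ determines it.

Let $N=\sum_in_i$. Set $z_2=o$, and follow it with $N$ loops $\tilde\omega_1,\dots,\tilde\omega_N$, each ending at $o$. The density of this path is $\mathrm E[I\prod_{a=1}^NB(\tilde\omega_a)]$. The loops have separate arguments. Hence

$$
\mathrm E\Big[I\prod_{a=1}^N\partial^{\gamma_a}B(\tilde\omega_a)\Big]
\tag{6}
$$

is a derivative of the density, for any $\gamma_1,\dots,\gamma_N$.

By induction, $B^{|\gamma|}\partial^\gamma\log B$ is a homogeneous polynomial of degree $|\gamma|$ in $B$ and its derivatives. Thus $\prod_iB(\omega_i)^{n_i}P$ is homogeneous of degree $n_i$ in $B$ and its derivatives at $\omega_i$, for each $i$. Its expectation against $I$ is a linear combination of terms (6), evaluated at the path that repeats each $\omega_i$ exactly $n_i$ times. For the last claim, append $z$ to the path. ∎

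**Lemma 2.** *Let $(r_c,q_c)\in\mathbb R^N\times\mathbb R$ be a family of rows, and suppose some $v$ satisfies $q_c+r_c'v=0$ for all $c$. Suppose the $r_c$ span a space $S$ of dimension at most $k$, and let $r_0\in S$ and $q_0\in\mathbb R$. Select $k$ rows and $k$ coordinates. Let $A$ be the resulting $k\times k$ matrix, let $q$ collect the selected $q_c$, and let $\bar r_0$ collect the selected coordinates of $r_0$. Then*

$$
\det\begin{pmatrix}A&q\\ \bar r_0'&q_0\end{pmatrix}=(q_0+r_0'v)\det A .
$$

*Proof.* Stack the selected $r_c'$ and $r_0'$ in a $(k+1)\times N$ matrix. Its rank is at most $k$, so any $k+1$ of its columns are linearly dependent. The last column in the display equals $(0,\dots,0,q_0+r_0'v)'$ minus a linear combination of the columns of this matrix. That combination contributes zero to the determinant. ∎

Lemma 2 does not require $\det A\ne0$.

### Proof of Theorem 1

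*Step 1: A linear system for each unit.* For $c=(w,x,u)\in\mathbb R^{3K}$ and $y\in\{0,1\}$, consider the loop of length four

$$
\omega(c,y)=\big((w,y),(x,1),(u,1)\big).
$$

By (2), the terms of $\log B(\omega(c,y))$ that involve $x$ are

$$
\log g(x-R_yw\mid y)+\log f(x,y)+\log g(u-R_1x\mid1).
$$

Therefore

$$
\sigma(c,y):=\frac{\partial\log B(\omega(c,y))}{\partial x_j}
=\partial_j\log f(x,y)+\Gamma_y(x-R_yw,\ u-R_1x)
$$

for a smooth function $\Gamma_y$. Define $\kappa=\partial_j^2\log f$ and

$$
q(c,y)=\frac{\partial\sigma}{\partial x_j},\qquad
r(c,y)=\big((1-y)\nabla_w\sigma,\ y\nabla_w\sigma,\ \nabla_u\sigma,\ 1-y,\ y\big)\in\mathbb R^{3K+2}.
$$

Every entry of $(r,q)$ is a constant or a second derivative of $\log B$. Let

$$
v=\big(R_0^{-1}e_j,\ R_1^{-1}e_j,\ R_1e_j,\ -\kappa(0,0),\ -\kappa(0,1)\big).
$$

The direction $(R_y^{-1}e_j,e_j,R_1e_j)$ leaves both arguments of $\Gamma_y$ unchanged. Differentiating $\sigma$ in this direction gives

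$$
q(c,y)+r(c,y)'v=\kappa(x,y)-\kappa(0,y)\qquad\text{for all }(c,y).
\tag{7}
$$

Call $(c,y)$ an *anchor* if $x=0$ and $(w,u)$ is rational. At an anchor, the right side of (7) is zero. Let $S_\alpha$ be the span of $r(c,y)$ over all anchors.

The vector $r(c,y)$ depends on $c$ only through the arguments of $\Gamma_y$. It is therefore unchanged when $c$ is replaced by $(w-R_y^{-1}x,\,0,\,u-R_1x)$, which is a limit of anchors. Since $S_\alpha$ is a closed subspace, it contains $r(c,y)$ for every $(c,y)$. It then also contains every derivative $\partial_x^\gamma r(c,y)$.

*Step 2: The largest rank is identified.* Take any $k\le3K+2$ anchors and $k$ coordinates. Let $D$ be the corresponding minor of the rows $r$, and let $\omega_1,\dots,\omega_k$ be the anchor loops. By Lemma 1,

$$
\mathrm E\Big[I\prod_{i=1}^kB(\omega_i)^4D^2\Big]
$$

is identified. This requires at most $16(3K+2)+2\le T$ periods. The expectation is positive if and only if $\mathrm P(D\ne0)>0$.

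There are countably many such minors. Let $k$ be the largest size for which one of these expectations is positive. Let $D$ be the first minor of that size with a positive expectation, in a fixed enumeration. These choices depend only on $\mu^*$ and $j$. In every structure generating $\mu^*$,

$$
\dim S_\alpha\le k\ \text{ almost surely},\qquad \mathrm P(D\ne0)>0 .
$$

*Step 3: Elimination.* Consider a component $\partial^\gamma\kappa(z^i)$ of $\tau_\alpha$, where $z^i=(x^i,y^i)$. Put $c^i=(0,x^i,0)$ and

$$
r_0=\partial_x^\gamma r(c^i,y^i),\qquad q_0=\partial_x^\gamma q(c^i,y^i).
$$

Since $|\gamma|\ge1$, differentiating (7) gives $q_0+r_0'v=\partial^\gamma\kappa(z^i)$. Step 1 gives $r_0\in S_\alpha$. Let $\widehat D_{i,\gamma}$ be the determinant obtained by bordering the minor $D$ as in Lemma 2. Then

$$
\widehat D_{i,\gamma}=D\,\partial^\gamma\kappa(z^i)\qquad\text{almost surely}.
\tag{8}
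$$

Both $D$ and $\widehat D_{i,\gamma}$ are polynomials, with nonrandom coefficients, in derivatives of $\log B$. Their order is at most 2 at each anchor loop and at most $J$ at $\omega(c^i,y^i)$.

*Step 4: Averaging.* Define

$$
W=I\prod_{i=1}^kB(\omega_i)^{2d}\ \prod_{i=1}^MB\big(\omega(c^i,y^i)\big)^{dJ}\ D^d .
$$

Because $d$ is even, $W\ge0$, and $\{W>0\}=\{D\ne0\}$.

By (8), $D^d\,\Pi(\tau_\alpha)$ equals a homogeneous polynomial of degree $d$ in $D$ and the $\widehat D_{i,\gamma}$, with coefficients determined by $\Pi$. Its order is at most $2d$ at each anchor loop and at most $dJ$ at each $\omega(c^i,y^i)$. The total number of loops required is

$$
2dk+dJM\le d(6K+4+MJ).
$$

Lemma 1 with $n=4$ now shows that (4) is finite and identified, and has the stated form. Taking $\Pi=1$ gives $\mathrm E[W]<\infty$, and Step 2 gives $\mathrm E[W]>0$. ∎

### Proof of Theorem 3

By Theorem 2, any observationally equivalent parameter is a nonzero multiple of $(\beta,\rho)$. It suffices to identify one nonzero coordinate $\beta_j$. Write $\tau_n=\partial_j^n\log f_\alpha(x,1)$.

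(i) Let $f=f_\alpha(x,1)$ and $\zeta=f(1-f)$. Direct differentiation gives

$$
\tau_3=\beta_j^3\zeta(2f-1),\qquad
\tau_4=-\beta_j^4\zeta(1-6\zeta),\qquad
\tau_5=\beta_j^2(1-12\zeta)\tau_3 .
$$

Since $(1-12\zeta)^2+24\zeta(1-6\zeta)=1$,

$$
\tau_5^2-24\,\tau_4\tau_3^2=\beta_j^4\,\tau_3^2 .
\tag{9}
$$

For each unit, $\tau_3$ vanishes only on a hyperplane of values of $x$. By Fubini's theorem, we can choose $x$ so that $\tau_3\ne0$ almost surely. Theorem 1 with $d=4$, $J=5$, and $M=1$ identifies the weighted means of $\tau_3^2$ and of the left side of (9). Their ratio gives $\beta_j^4$.

For the sign, note that $p(o,(x,1))-p(o,(x,0))=g(x\mid1)(2f-1)$. Using the last claim of Lemma 1 in Step 4 above, one more period identifies

$$
\mathrm E\big[W\,g(x\mid1)(2f-1)\tau_3\big]
=\beta_j^3\,\mathrm E\big[W\,g(x\mid1)\,\zeta(2f-1)^2\big].
$$

The last expectation is nonnegative in every structure and positive in the true one. This identifies the sign of $\beta_j$.

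(ii) Let $h=\log\Phi$ and $\psi(s)=s+2h'(s)$. From $h''=-h'(s+h')$ we get $\psi'+\psi^2/2=1+s^2/2$. Differentiate this equation two, three, and four times, and use $\psi^{(n)}=2h^{(n+1)}$ for $n\ge2$. Set $a_1=\beta_j\psi$ and $a_2=\beta_j^2\psi'$, evaluated at the unit's index. The three equations become

$$
\begin{aligned}
2\tau_4+2a_1\tau_3+a_2^2&=\beta_j^4,\\
\tau_5+a_1\tau_4+3a_2\tau_3&=0,\\
\tau_6+a_1\tau_5+4a_2\tau_4+6\tau_3^2&=0 .
\end{aligned}
$$

The last two are linear in $(a_1,a_2)$, with determinant $Q=4\tau_4^2-3\tau_3\tau_5$. By Cramer's rule, $Qa_1$ and $Qa_2$ are polynomials of degree at most three in $(\tau_3,\dots,\tau_6)$, with numerical coefficients. Hence

$$
\beta_j^4Q^2=2\tau_4Q^2+2\tau_3Q\,(Qa_1)+(Qa_2)^2 ,
$$

and the right side is a known polynomial of degree at most six.

As a function of the index, $Q$ is real analytic. It is not identically zero, since $h^{(3)}(0)\approx0.218$, $h^{(4)}(0)\approx0.115$, and $h^{(5)}(0)\approx-0.004$. Its zeros are thus isolated, and we can choose $x$ so that $Q\ne0$ almost surely. Theorem 1 with $d=J=6$ and $M=1$ identifies $\beta_j^4$.

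Finally, Sampford (1953) proved that the normal hazard $\Phi'/(1-\Phi)$ has a strictly positive second derivative on $\mathbb R$. Equivalently, $h'''>0$. So the identified moment $\mathrm E[W\tau_3]$ has the sign of $\beta_j$. ∎

### Proof of Theorem 4

Fix the point $x$ of Assumption 5.2. Use the loops $((x,y),(w,1))$ of length three, and define

$$
\ell(x,w)=\log B\big((x,1),(w,1)\big)-\log B\big((x,0),(w,1)\big)
=L\big(x'\beta,\ w-m(x)\big).
$$

Write $\dot m$ for the Jacobian of $m$. For $\delta\in\mathbb R^K$,

$$
\delta'\nabla_x\ell=(\delta'\beta)\,\partial_sL-(\dot m(x)\delta)'\nabla_w\ell .
\tag{10}
$$

Consider a matrix with one row for each rational $w$ and at most $K+1$ columns. Suppose each column is a constant or a fixed directional derivative of $\ell$ at $(x,w)$. A squared minor of this matrix involves at most $2(K+1)$ loops and has order at most 2 at each. Lemma 1 applies, because $T\ge3\cdot4(K+1)+2$. As in Step 2 of the proof of Theorem 1, the essential supremum of the rank of the matrix is identified. Call it the *maximal rank*.

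(i) Let $b$ belong to the identified set, and let $\delta'b=0$. Compare the matrices with rows $\nabla_w\ell$ and $(\nabla_w\ell,\ \delta'\nabla_x\ell)$.

In a structure with coefficient $b$, equation (10) shows that the two matrices have the same rank for every unit. In the true structure, if $\delta'\beta\ne0$, equation (10) and Assumption 5.2 show that their ranks differ by one almost surely. Restricting $w$ to rational values is harmless here, by continuity. These conclusions contradict the identification of both maximal ranks. Thus $b^\perp\subseteq\beta^\perp$, which proves (i).

(ii) Let $\lambda(x)$ be the log odds of $F(x'\beta)$. Now $\partial_sL=F'/(F(1-F))>0$ does not depend on $w$. For each coordinate $j$, define

$$
r_w=(\nabla_w\ell,\ 1),\qquad q_w=\frac{\partial\ell}{\partial x_j},\qquad
v=\big(\partial_jm(x),\ -\partial_j\lambda(x)\big).
$$

Equation (10) gives $q_w+r_w'v=0$.

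Let $k$ be the maximal rank of the rows $r_w$. By Assumption 5.2, the maximal rank of the rows $\nabla_w\ell$ is $k-1$. Both numbers are the same in every structure generating $\mu^*$. Choose a $k\times k$ minor $D$ of the rows $r_w$ with $\mathrm P(D\ne0)>0$ in the true structure.

In any structure generating $\mu^*$, almost surely on $\{D\ne0\}$, deleting the last coordinate lowers the rank of the rows $r_w$. Their span therefore contains $r_0=(0,\dots,0,-1)$. Apply Lemma 2 with $q_0=0$, and call the bordered determinant $\widehat D_j$. Then

$$
D\widehat D_j=D^2\,\partial_j\lambda(x)
$$

on $\{D\ne0\}$, and this equation is trivial on $\{D=0\}$.

Let $W$ be $ID^2$ times the squared likelihoods of the $2k$ loops involved. Lemma 1 identifies $\mathrm E[W]>0$ and

$$
\mathrm E\big[W\nabla\lambda(x)\big]
=\beta\ \mathrm E\!\left[\frac{W\,F'(x'\beta)}{F(x'\beta)\,(1-F(x'\beta))}\right].
$$

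This identifies $\beta$ up to a positive factor. In the logit model the right side is $\beta\,\mathrm E[W]$, which identifies $\beta$. ∎
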